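Claude

*Autonomous unpublished manuscript*

*Research article*

# Optimal coefficient bounds of nonzero solutions to the polynomial complementarity problem

**Abstract:** The polynomial complementarity problem (PCP) asks for $\mathbf x\ge\mathbf 0$ with $F(\mathbf x)\ge\mathbf 0$ and $\mathbf x^\top F(\mathbf x)=0$, where $F$ is a polynomial map. For $F(\mathbf 0)\in\mathbb R^n_{++}$, He et al. [J. Ind. Manag. Optim. 22 (2026) 2683–2696] bounded the norms of the nonzero solutions from below using the negative coefficients of $F$. We determine how far their bound can be raised by rewriting the problem. If the rows of $F$ are multiplied by polynomials of degree at most $D$ with nonnegative coefficients and positive constant terms, the best bound increases to the side $\rho$ of the largest cube $[0,\rho)^n$ on which $F$ is positive. For finite $\rho$, and under a nondegeneracy condition that fails only on a null set, the relative error is $(\gamma+o(1))\log D/D$. The constant $\gamma$ is given by the inertia of a quadratic form and the first Dirichlet eigenvalue of a spherical simplex. Finally, over all PCPs with a positive constant vector and the same solution set, the supremum of the bound is the distance from the origin to the nonnegative part of the Zariski closure of the nonzero solutions.

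**Keywords:** lower bounds; tensor; polynomial complementarity problem; Pólya multiplier; rate of convergence

**Mathematics Subject Classification:** 90C33, 90C23, 14P10

## 1. Introduction

Let $\Theta=(\mathcal A_1,\dots,\mathcal A_{m-1})$, where $\mathcal A_h$ is a real tensor of order $m-h+1$ and dimension $n$, and let $\mathbf q\in\mathbb R^n$. The polynomial complementarity problem PCP$(\Theta,\mathbf q)$ is the system

$$\mathbf x\ge\mathbf 0,\qquad F(\mathbf x):=\sum_{h=1}^{m-1}\mathcal A_h\mathbf x^{m-h}+\mathbf q\ge\mathbf 0,\qquad \mathbf x^\top F(\mathbf x)=0. \tag{1.1}$$

It was introduced by Gowda [1] and includes the linear and tensor complementarity problems. Applications are surveyed in [2].

For $\mathbf q\notin\mathbb R^n_+$, lower bounds of the solution set were obtained by Ling et al. [3], Li et al. [4], Xu et al. [5], and Li and Tang [6]. For $\mathbf q\in\mathbb R^n_{++}$ the origin is a solution, and He et al. [7] gave a lower bound $\omega_1(\Theta)$ for the other solutions. They also showed that, among the tuples defining a given map $F$, the partially symmetric one gives the largest $\omega_1$.

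Different maps can define the same problem, however. Multiplying $F_i$ by a polynomial that is positive on $\mathbb R^n_+$ preserves the feasible set and the solution set, but it changes $\omega_1$. This leads to the question: *how large can $\omega_1$ be made by rewriting the problem, and how fast does it improve with the degree of the multipliers?*

Related ideas occur in root location. Bounds that use only the negative coefficients go back to Cauchy and were developed by Kioustelidis [8] and Hong [9]. Rahman and Schmeisser [10] and Melman [11] improved the Cauchy radius for complex zeros by multipliers. Purbhoo [12] described amoebas by means of multiples with one dominant term. These results do not give the optimal rate for nonnegative zeros in several variables.

In Section 2, we fix the notation. In Section 3, we find the limit of the bound under multipliers with nonnegative coefficients, by adapting the proof of Pólya's theorem [13, 14]. Section 4 contains the main result: when this limit is finite and a generic nondegeneracy condition holds, the optimal relative error at degree $D$ is $(\gamma+o(1))\log D/D$, with an explicit $\gamma$. In Section 5, we allow all reformulations with the same solution set and a positive constant vector. Section 6 concludes the paper.

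## 2. Preliminaries

We assume throughout that $\mathbf q\in\mathbb R^n_{++}$, put $d=m-1$, and denote the solution set of (1.1) by $\mathrm{SOL}(F)$. We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $|\alpha|=\sum_i\alpha_i$. The Euclidean norm is $\|\cdot\|$, and $0^0=1$. The coefficient of $\mathbf x^\alpha$ in a polynomial $P$ is $P_\alpha$, with $P_\alpha=0$ for $\alpha\notin\mathbb N^n$. The letter $f$ denotes a polynomial of degree at most $d$ with $f_0>0$. Positive constants $c,C$ may change from line to line.

Let $S_i$ be the sum of the absolute values of the negative entries of $\mathcal A_1,\dots,\mathcal A_{m-1}$ with first index $i$. The bound of [7] can be written as

$$\omega_1(\Theta)=\min_{i,h}\Big(\frac{\min_j q_j}{S_i}\Big)^{1/(m-h)},$$

where $(i,h)$ runs over the pairs for which $\mathcal A_h$ has a negative entry with first index $i$. An empty minimum is $\infty$. A tuple is *partially symmetric* if each of its tensors is symmetric in all indices but the first.

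**Theorem 2.1.** [7, Theorems 3.1 and 5.1] *Every nonzero solution of (1.1) satisfies $\|\mathbf x\|_\infty\ge\omega_1(\Theta)$. Among the tuples defining $F$, the partially symmetric one maximizes $\omega_1$.*

**Definition 2.1.** *For a polynomial $P$ with $P_0>0$, let $S(P)=\sum_\alpha(-P_\alpha)_+$ and*

$$\omega(P)=\min_{P_\alpha<0}\big(P_0/S(P)\big)^{1/|\alpha|},\qquad \rho(P)=\min\{\|\mathbf x\|_\infty:\mathbf x\ge\mathbf 0,\ P(\mathbf x)=0\}.$$

*Let $\mathcal M_D$ be the set of polynomials $p$ of degree at most $D$ with nonnegative coefficients and $p_0>0$. Put*

$$\Omega_D(f)=\sup_{p\in\mathcal M_D}\omega(pf),\qquad \Omega_D(F)=\min_i\Omega_D(F_i),\qquad \rho(F)=\min_i\rho(F_i).$$

We have $\omega_1(\Theta)\le\min_i\omega(F_i)$, with equality if $\Theta$ is partially symmetric and all $q_i=1$. Hence $\Omega_D(F)$ is exactly the supremum of $\omega_1$ over all representations of the maps $(p_1F_1,\dots,p_nF_n)$ with $p_i\in\mathcal M_D$. The definition also gives

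$$\sum_\alpha(-P_\alpha)_+r^{|\alpha|}<P_0\qquad\text{for }0<r<\omega(P), \tag{2.1}$$

so $\omega(P)\le\rho(P)$.

Suppose that $\rho=\rho(f)<\infty$, and let $\mathbf x^*\in[0,\rho]^n$ be a zero of $f$. Put

$$A=\{i:x_i^*=\rho\},\quad B=\{i:0<x_i^*<\rho\},\quad I_0=\{i:x_i^*=0\},\quad k=|B|.$$

Replacing $x_i^*$ by $x_i^*e^{\xi_i}$ for $i\in A\cup B$, define a vector $\mathbf v$ and a quadratic form $Q$ on $\mathbb R^{A\cup B}$ by

$$f(\mathbf x^*e^{\xi})=-\mathbf v^\top\xi+Q(\xi)+O(\|\xi\|^3).$$

Since $f\ge0$ on $[0,\rho]^n$, we have $v_i=0$ for $i\in B$. Thus $\mathbb R^B\subseteq\mathbf v^\perp$.

**Definition 2.2.** *The polynomial $f$ is regular if $\rho(f)<\infty$, it has only one zero $\mathbf x^*$ in $[0,\rho(f)]^n$, and:*

*(i) $\partial_if(\mathbf x^*)<0$ for $i\in A$, $\partial_if(\mathbf x^*)>0$ for $i\in I_0$, and $Q$ is positive definite on $\mathbb R^B$;*

*(ii) $Q$ is nondegenerate on $\mathbf v^\perp$.*

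For regular $f$, choose a $Q$-orthonormal basis $\xi^1,\dots,\xi^k$ of $\mathbb R^B$, and put $z(\alpha)=(\xi^j\cdot\alpha_B)_{j\le k}$. Let $\Gamma\subseteq\mathbb R^k$ be the image of $\mathbb R^B_{++}$ under $z$. This cone is determined up to an orthogonal map.

**Definition 2.3.** *Let $f$ be regular, and let $\nu$ be the number of positive eigenvalues of $Q$ on $\mathbf v^\perp$. Put $\mu=k$ if $k\le1$. If $k\ge2$, let $\mu>0$ be such that $\mu(\mu+k-2)$ is the first Dirichlet eigenvalue of the spherical simplex $\Gamma\cap\mathbb S^{k-1}$. Define*

$$\gamma(f)=\mu+\nu/2.$$

For $k\ge1$, $\mu$ is the degree of the positive homogeneous harmonic function $H_0$ on $\Gamma$ that vanishes on $\partial\Gamma$; see [15, Section 1.2].

## 3. Lower bound of the solution set with row multipliers

In this section, we find the limit of $\Omega_D(F)$. We need one criterion for each direction.

**Lemma 3.1.** *Let $r>0$ and $a\ge0$. Suppose that for all large $D$ there is $p\in\mathcal M_D$ with*

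$$(pf)_\alpha\ge0\quad(|\alpha|\le D),\qquad \sum_{D-d<|\alpha|\le D}p_\alpha r^{|\alpha|}\le CD^ap_0, \tag{3.1}$$

*where $C$ is independent of $D$. Then $\Omega_D(f)\ge r\big(1-(a\log D+O(1))/D\big)$.*

*Proof.* A negative coefficient of $pf$ has degree $j\in(D,D+d]$ and involves only those $p_\alpha$ with $|\alpha|>D-d$. So $S(pf)\le CD^ar^{-D}(pf)_0$, and

$$\log\omega(pf)\ge\min_{D<j\le D+d}\frac{D\log r-a\log D-\log C}{j}\ge\log r-\frac{a\log D+O(1)}{D}.\qquad\square$$

**Lemma 3.2.** *Let $r>0$. Suppose that numbers $y_\alpha$ satisfy $y_0>0$ and*

$$\sum_\beta f_\beta y_{\alpha+\beta}\le0\quad(|\alpha|\le D),\qquad 0\le y_\alpha\le r^{|\alpha|}y_0\quad(|\alpha|\le D+d). \tag{3.2}$$

*Then $\Omega_D(f)\le r$.*

*Proof.* Let $P=pf$ with $p\in\mathcal M_D$. Then $\sum_\alpha P_\alpha y_\alpha\le0$, so $P_0\le\sum_\alpha(-P_\alpha)_+r^{|\alpha|}$. By (2.1), $\omega(P)\le r$. □

**Theorem 3.1.** *As $D\to\infty$, $\Omega_D(f)$ increases to $\rho(f)$. Consequently, if $\mathbf q\in\mathbb R^n_{++}$, then $\Omega_D(F)$ increases to $\rho(F)$.*

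*Proof.* Monotonicity is clear, and $\omega(pf)\le\rho(pf)=\rho(f)$ for $p\in\mathcal M_D$. Fix $0<r<\rho(f)$. For an integer $K\ge2d$, put

$$p_\alpha=r^{-|\alpha|}\prod_i\binom{\alpha_i+K}{K}\qquad(|\alpha|\le D).$$

For $|\alpha|\le D$ and $x_i=r\alpha_i/(\alpha_i+K)$, we have

$$\frac{(pf)_\alpha}{p_\alpha}=\sum_\beta f_\beta r^{|\beta|}\prod_i\prod_{j=0}^{\beta_i-1}\frac{\alpha_i-j}{\alpha_i-j+K}=f(\mathbf x)+O(1/K),$$

uniformly in $\alpha$. The terms with $\beta\not\le\alpha$ are correct, because they contain a zero factor. Since $f$ has a positive minimum on $[0,r]^n$, the right side is positive for a fixed large $K$. Thus (3.1) holds with $a=n(K+1)$, and $\lim_D\Omega_D(f)\ge r$. □

**Remark 3.1.** *If all rows of $F$ equal $f$, the nonzero solutions are the nonnegative zeros of $f$, so $\rho(F)$ is their least norm. For $f=2-x_1-x_2+b(x_1-x_2)^2$ with $b>0$, the best bound in Theorem 2.1 is $1/(1+b)$, whereas $\rho(F)=1$. The gain over [7] is therefore unbounded.*

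**Example 3.1.** Let $F_1=F_2=f=1+4x_2^2-4x_1x_2$. Since $f=(2x_2-1)^2+4x_2(1-x_1)$, the nearest nonzero solution is $(1,\tfrac12)^\top$. Theorem 2.1 gives $0.5$. For

$$p=1+2x_1^2+4x_1x_2+8x_1^4+8x_1^3x_2+8x_1^2x_2^2,$$

we get

$$pf=1+2x_1^2+4x_2^2+8x_1^4+16x_1x_2^3+32x_1^2x_2^4-32x_1^5x_2.$$

Hence $\Omega_4(F)\ge32^{-1/6}>0.56$.

## 4. Sharp rate of convergence of the lower bound

In this section, we find the asymptotic error of $\Omega_D$. We regard multiplication by $f$ as a difference operator on the exponents and compare it with a heat operator.

Until Theorem 4.1, let $f$ be regular. Conditions (3.1) and (3.2) are preserved when $f$ is multiplied by a positive number, and when $\mathbf x$ and $r$ are rescaled together. In verifying them, we may therefore assume that $\rho(f)=1$ and $\sum_iv_i=1$.

Extend $\xi^1,\dots,\xi^k$ to a $Q$-orthogonal basis of $\mathbf v^\perp$, using $k_+=\nu-k$ vectors with $Q=1$ and $k_-$ vectors with $Q=-1$. Then $k_++k_-=|A|-1$. The inner products of $\alpha$ with these vectors define $z^\pm(\alpha)\in\mathbb R^{k_\pm}$. Put $Z=(z,z^+,z^-)$, and let $\Delta,\Delta_+,\Delta_-$ be the Laplacians in these three groups of variables.

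With $c_\beta=f_\beta(\mathbf x^*)^\beta$, the definitions of $\mathbf v$ and $Q$ give

$$\sum c_\beta=0,\quad \sum c_\beta|\beta|=-1,\quad \sum c_\beta Z(\beta)=0,\quad \tfrac12\sum c_\beta(\xi\cdot\beta)^2=Q(\xi). \tag{4.1}$$

Let $T$ be a large integer. For a smooth function $U(t,Z)$, write $U(\alpha)=U(|\alpha|+T,Z(\alpha))$. Give the derivative $\partial_t^j\partial_Z^\iota$ the *weight* $2j+|\iota|$. Taylor's formula and (4.1) yield

$$\sum_\beta c_\beta U(\alpha\pm\beta)=(\mp\partial_t+\Delta+\Delta_+-\Delta_-)U(\alpha)+O(\mathcal E), \tag{4.2}$$

where $\mathcal E$ bounds the derivatives of $U$ of order at most $3$ and weight at least $3$ on the segments from $\alpha$ to $\alpha\pm\beta$, $|\beta|\le d$.

**Lemma 4.1.** *Let $N\ge0$, $b>0$, $L_N=\partial_t-\partial_r^2-\frac{N-1}{r}\partial_r$, and*

$$V(t,r)=t^{-a}\big(e^{-r^2/(4t)}+\varepsilon(1+r^2/t)^{-b}\big),\qquad t>0.$$

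*For small $\varepsilon>0$, we have $L_NV\ge cV/t$ if $a<\min\{N/2,b\}$, and $L_NV\le-cV/t$ if $a>\max\{N/2,b\}$. If $r$ is the Euclidean norm of some of the variables $Z$, each derivative of $V$ of weight $j$ is $O(t^{-j/2}V)$.*

*Proof.* With $u=r^2/t$,

$$L_N\big(t^{-a}G(u)\big)=t^{-a-1}\big(-aG-uG'-4uG''-2NG'\big).$$

For $G=e^{-u/4}$, the bracket is $(N/2-a)G$. For $G=(1+u)^{-b}$, it is $G$ times a bounded function that tends to $b-a$ as $u\to\infty$. Both terms therefore satisfy the claimed inequality for $u\ge u_0$, for some $u_0$. On $[0,u_0]$ the first term dominates if $\varepsilon$ is small. Finally, a derivative of weight $j$ of either term is $O(t^{-a-j/2}(1+u)^{-b})$. □

**Lemma 4.2.** *If $0<a'<\gamma(f)$, then for all large $D$ condition (3.2) can be satisfied with $r=D^{-a'/D}$.*

*Proof.* Choose $a$ and $\mu'$ with $a'<a<\mu'+\nu/2$, where $0<\mu'<\mu$ if $k\ge1$ and $\mu'=0$ if $k=0$.

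For $k\ge1$ there is a function $H$, homogeneous of degree $\mu'$, which is smooth and positive near $\overline\Gamma\setminus\{0\}$ and satisfies $\Delta H\le-cH/\|z\|^2$. If $k=1$, take $|z|^{\mu'}$. If $k\ge2$, take $\|z\|^{\mu'}$ times the first eigenfunction of a small neighborhood of the closed spherical simplex. The simplex is a Lipschitz domain, so the first eigenvalues of shrinking neighborhoods tend to $\mu(\mu+k-2)>\mu'(\mu'+k-2)$. If $k=0$, put $H=1$ and omit all terms in $\|z\|^{-1}$ below.

Take $V$ from Lemma 4.1 with $N=\nu+2\mu'$ and $b>a$, and let $U=H(z)V(t,\|(z,z^+)\|)$. By Euler's identity for $H$,

$$(-\partial_t+\Delta+\Delta_+-\Delta_-)U=V\Delta H-HL_NV\le-cU\,(t^{-1}+\|z\|^{-2}).$$

Let $\mathbf 1_B$ be the indicator vector of $B$. At the points $\alpha+T\mathbf 1_B$ with $\alpha\ge0$, we have $t\ge T$ and $\|z\|\ge cT$. The error in (4.2) there is $O\big(U(t^{-1/2}+\|z\|^{-1})^3\big)$. So, for a fixed large $T$, the numbers

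$$y_\alpha=(\mathbf x^*)^\alpha U(\alpha+T\mathbf 1_B)$$

satisfy $\sum_\beta f_\beta y_{\alpha+\beta}\le0$ for all $\alpha\in\mathbb N^n$. Also $y_0>0$. Since $(\mathbf x^*)^\alpha$ decays exponentially in $\alpha_B$, we have $0\le y_\alpha\le C(1+|\alpha|)^{-a}$.

Fix $j_0$ with $C(1+j_0)^{-a}<y_0/2$. The function $j\mapsto C(1+j)^{-a}r^{-j}$ is convex. For large $D$ it is smaller than $y_0$ at $j=j_0$ and, because $a'<a$, at $j=D+d+j_0$. Hence the maximum of $y_\alpha r^{-|\alpha|}$ over $|\alpha|\le D+d+j_0$ is attained at some $\alpha^0$ with $|\alpha^0|<j_0$. The shifted sequence $y_{\alpha^0+\alpha}$ satisfies (3.2). □

The matching multiplier will be a sum of two terms. The first determines the exponent. The second keeps the coefficients of $pf$ nonnegative where the first is small or zero.

**Lemma 4.3.** *If $a>\gamma(f)$, then the hypothesis of Lemma 3.1 holds with $r=1$.*

*Proof.* Fix $\delta>0$ with $\gamma(f)+5\delta\le a$, and put $\lambda=(2\mu+k)/4+\delta$. Let

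$$g(\mathbf x)=\sum_{i\in A}(1-x_i)+\sum_{i\in I_0}x_i.$$

By Definition 2.2(i) near $\mathbf x^*$, and by compactness elsewhere, there is $\eta>0$ such that

$$f(\mathbf x)\ge c\big(g(\mathbf x)+\|\mathbf x-\mathbf x^*\|^2\big)\quad\text{on }X=[0,1]^A\times[0,1+\eta]^{B\cup I_0}. \tag{4.3}$$

We shall choose, in this order, a large $M$, a large integer $K\ge2d$, a nonnegative $\Psi\in C_c^\infty(\Gamma)$, a small $\tau>0$ and a large $T$. None of them depends on $D$. If $k=0$, then $\Gamma$ is a point and $\Psi=1$.

*Step 1: the multiplier.* For $t=|\alpha|+T$, put

$$s=D+2T-t,\qquad w^2=\frac{ts}{t+s},\qquad \kappa=\frac{d(w^2)}{dt}=\frac{s-t}{s+t},\qquad \zeta=\frac zw.$$

For $0\le|\alpha|\le D$ we have $T/2\le w^2\le\min\{t,s\}$ and

$$w^{-2}=t^{-1}+s^{-1},\qquad |\kappa|\le1,\qquad \kappa^2-2\kappa'w^2=1. \tag{4.4}$$

Let $V_+$ and $V_-$ be the functions of Lemma 4.1 with parameters $(N,a,b)$ equal to

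$$(k_+,\ k_+/2+2\delta,\ k_+/2+\delta)\quad\text{and}\quad(k_-,\ k_-/2-\delta,\ k_-/2+1),$$

respectively. Put

$$E=(t/s)^\lambda w^{-k/2}\,V_+(s,\|z^+\|)\,V_-(t,\|z^-\|).$$

Each derivative of $E$ of weight $j$ is $O(w^{-j}E)$, uniformly in $T$ and $D$.

With $\sigma=w^2/K$ and $\theta_i=\log((1+\eta)/x_i^*)$ for $i\in B$, define

$$\Phi_1=e^{\kappa\|\zeta\|^2/8}\Psi(\zeta),\qquad \Phi_2=\prod_{i\in B}w^{-K}\binom{\alpha_i+K}{K}\exp\Big(-\theta_i\big(\sqrt{\sigma^2+\alpha_i^2}-\sigma\big)\Big).$$

Let $\Lambda(\alpha)=\prod_{i=1}^n\prod_{j=1}^{\alpha_i}\chi_i(j)^{-1}$, where

$$\chi_i(j)=\begin{cases}1-K^2/(j+K)^2,&i\in A,\\ x_i^*,&i\in B,\\ (1+\eta)j/(j+K),&i\in I_0.\end{cases}$$

The multiplier is $p=p^{(1)}+\tau p^{(2)}$, with $p^{(l)}_\alpha=(\Lambda E\Phi_l)(\alpha)$ for $|\alpha|\le D$. Clearly $p\in\mathcal M_D$.

*Step 2: the term $p^{(2)}$.* Until $K$ is fixed, constants are independent of $K$, $T$ and $D$. We take $T$ so large that $w\ge2MK$.

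Fix $\alpha\in\mathbb N^n$ with $|\alpha|\le D$. Put $x_i=\chi_i(\alpha_i)$ for $i\notin B$. For $i\in B$, put

$$u_i=\frac K{\alpha_i+K},\qquad u_i'=\frac{\alpha_i}{\sqrt{\sigma^2+\alpha_i^2}},\qquad x_i=x_i^*(1-u_i)e^{\theta_iu_i'}.$$

Then $\mathbf x\in X$. Write $g=g(\mathbf x)$, and let $R$ be the largest of all $u_i,u_i'$ (with $R=0$ if $k=0$). For $|\beta|\le d$,

$$\prod_{j=0}^{\beta_i-1}\chi_i(\alpha_i-j)=x_i^{\beta_i}+O(g/K)\qquad(i\notin B). \tag{4.5}$$

Indeed, for $i\in A$ each factor is $x_i+O((1-x_i)/K)$. For $i\in I_0$ the first factor is $x_i$ and the others are $x_i+O(1/K)$.

For $i\in B$, on passing from $\alpha$ to $\alpha-\beta$, the binomial coefficient in $\Phi_2$ is multiplied by

$$\prod_{j=0}^{\beta_i-1}\frac{\alpha_i-j}{\alpha_i-j+K}=(1-u_i)^{\beta_i}+O(u_i^2/K).$$

This product and the one in (4.5) vanish when $\beta_i>\alpha_i$, so exponents outside $\mathbb N^n$ need no separate treatment.

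The logarithm of the rest of the $i$th factor of $\Phi_2$ changes by

$$\theta_i\beta_iu_i'+O\big(u_i'^2/K+K/w^2\big).$$

Here we used $|d\sigma/dt|\le1/K$, the inequality $1-\sigma/\sqrt{\sigma^2+\alpha_i^2}\le u_i'^2$, and the bound $O(1/\sigma)$ for the second derivatives of $\sqrt{\sigma^2+\alpha_i^2}$ in $(\sigma,\alpha_i)$. Altogether,

$$\frac{p^{(2)}_{\alpha-\beta}}{p^{(2)}_\alpha}=\Big(\mathbf x^\beta+O\Big(\frac{g+R^2}K+\frac K{w^2}\Big)\Big)\Big(1-Z(\beta)\cdot\frac{\nabla_ZE}E+O(w^{-2})\Big).$$

Multiply by $f_\beta$ and sum. By (4.1), $\sum f_\beta\mathbf x^\beta Z(\beta)=O(\|\mathbf x-\mathbf x^*\|)$. Since $\nabla_ZE/E=O(1/w)$, this produces an error $O(\|\mathbf x-\mathbf x^*\|/w)$, which we absorb using (4.3) and the arithmetic-geometric mean inequality. For large $K$ we obtain

$$\frac{(p^{(2)}f)_\alpha}{p^{(2)}_\alpha}\ge c\big(g+\|\mathbf x-\mathbf x^*\|^2\big)-C\Big(\frac{R^2}K+\frac K{w^2}\Big). \tag{4.6}$$

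Let $Y\subset\Gamma$ be the image of $[1/(2M),2M]^B$ under $z$. If $R\le MK/w$, the definitions of $u_i$ and $u_i'$ give $w/(2M)\le\alpha_i\le2Mw$ for all $i\in B$. So $\zeta\in Y$ in that case.

Suppose instead that $R>MK/w$, and let $R$ be attained at the index $i$. Since $u_iu_i'\le K^2/w^2$, the smaller of $u_i,u_i'$ is at most $R/M^2$. Fix $M$ large in terms of the $\theta_i$. Then $x_i/x_i^*\le e^{-R/2}$ if $u_i=R$, and $x_i/x_i^*\ge e^{\theta_iR/2}$ if $u_i'=R$. Thus $\|\mathbf x-\mathbf x^*\|\ge cR$, while $K/w^2\le R^2/K$. For large $K$, (4.6) gives

$$(p^{(2)}f)_\alpha\ge c\,(g+w^{-2})\,\Lambda E\Phi_2\qquad\text{if }\zeta\notin Y. \tag{4.7}$$

Put $\ell_\beta=\prod_i\prod_{j=0}^{\beta_i-1}\chi_i(\alpha_i-j)$. Apply (4.5), and apply (4.3) at the point $(\chi_i(\alpha_i))_i$. For large $K$ this gives

$$\ell_\beta=(\mathbf x^*)^\beta+O(g),\qquad \sum_\beta f_\beta\ell_\beta\ge cg-Cg/K\ge0. \tag{4.8}$$

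Now fix $K$. From (4.6), for every $\alpha$ with $|\alpha|\le D$,

$$(p^{(2)}f)_\alpha\ge(cg-C_1w^{-2})\,\Lambda E\Phi_2. \tag{4.9}$$

*Step 3: the term $p^{(1)}$.* We choose $\Psi$ positive on $Y$ and such that

$$\Delta\Psi-\tfrac1{16}\|\zeta\|^2\Psi+\lambda\Psi\ge0. \tag{4.10}$$

This is trivial for $k=0$. For $k\ge1$, the function $H_0(\zeta)e^{-\|\zeta\|^2/8}$ is a Dirichlet eigenfunction of $-\Delta+\|\zeta\|^2/16$ on $\Gamma$, with eigenvalue $(2\mu+k)/4<\lambda$. By the variational principle, some smooth bounded domain containing $Y$, with closure in $\Gamma$, has first eigenvalue $\lambda'<\lambda$. Its positive eigenfunction, extended by zero, satisfies (4.10) with $\lambda'$ in place of $\lambda$ in the sense of distributions. A mollification at a sufficiently small scale then satisfies (4.10).

Direct differentiation, using (4.4), gives

$$(\partial_t+\Delta)\big((t/s)^\lambda w^{-k/2}\Phi_1\big)=(t/s)^\lambda w^{-k/2-2}e^{\kappa\|\zeta\|^2/8}\Big(\Delta\Psi-\tfrac1{16}\|\zeta\|^2\Psi+\lambda\Psi\Big)\ge0.$$

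By Lemma 4.1, $(\partial_t+\Delta_+)V_+\ge cV_+/s$ and $(\partial_t-\Delta_-)V_-\ge cV_-/t$. Hence $U=E\Phi_1$ satisfies

$$(\partial_t+\Delta+\Delta_+-\Delta_-)U\ge c_1w^{-2}U.$$

Its derivatives of weight $j$ are $O(w^{-j}E)$, uniformly in $T$ and $D$. In particular, $U(\alpha-\beta)-U(\alpha)=O(E/w)$. Using $\sum c_\beta=0$ and the first part of (4.8), we get

$$\frac{(p^{(1)}f)_\alpha}{\Lambda(\alpha)}=\sum_\beta f_\beta\ell_\beta U(\alpha-\beta)=\sum_\beta c_\beta U(\alpha-\beta)+U(\alpha)\sum_\beta f_\beta\ell_\beta+O(gE/w).$$

By (4.2) and the second part of (4.8),

$$(p^{(1)}f)_\alpha\ge\Lambda E\Big(c_1w^{-2}\Phi_1-\frac Cw\,(g+w^{-2})\Big). \tag{4.11}$$

*Step 4: the signs of the coefficients.* Let $Y'\subset\Gamma$ be a compact neighborhood of the support of $\Psi$. For large $T$ and $\zeta\notin Y'$, all $p^{(1)}_{\alpha-\beta}$ with $|\beta|\le d$ vanish. Then $(pf)_\alpha>0$ by (4.7).

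For $\zeta\in Y'$, each $\alpha_i$ with $i\in B$ is comparable to $w$. So $\Phi_2$ lies between two positive constants independent of $T$ and $D$. For $\zeta\in Y$, $\Phi_1$ is also bounded below by such a constant. Choose $\tau$ so that $c_1\Phi_1\ge2\tau C_1\Phi_2$ whenever $\zeta\in Y$.

Combine (4.11) with (4.9) on $Y$, and with (4.7) on $Y'\setminus Y$. In both cases,

$$(pf)_\alpha\ge\Lambda E\,(g+w^{-2})(c-C/w).$$

This is positive for large $T$. We now fix $T$, and the first part of (3.1) follows.

*Step 5: the last layers.* Let $D-d<|\alpha|\le D$. Then $s$ and $w$ stay between positive constants, and $t$ is comparable to $D$.

The factors of $\Lambda$ with $i\in A$ are bounded, because $\sum_j(j+K)^{-2}$ converges. The function $\Phi_1$ is bounded and vanishes unless $\alpha_B$ is bounded. By the choice of $\theta_i$,

$$\Lambda(\Phi_1+\tau\Phi_2)\le C\prod_{i\notin A}(1+\alpha_i)^K(1+\eta)^{-\alpha_i},$$

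which is summable over $(\alpha_i)_{i\notin A}$.

The map $(z^+,z^-)$ is injective on the vectors of $\mathbb R^A$ with zero sum, since a vector in its kernel is a multiple of $\mathbf v$. So, when $|\alpha|$ and $(\alpha_i)_{i\notin A}$ are fixed, $(z^+,z^-)$ runs through distinct points of a translate of a fixed lattice. Comparison with an integral shows that the sum of $V_+V_-$ over these points is $O(D^\delta)$. Therefore

$$\sum_{D-d<|\alpha|\le D}p_\alpha\le CD^{\lambda+\delta}.$$

On the other hand, $p_0\ge\tau p_0^{(2)}\ge cD^{-\lambda-k_+/2-2\delta}$. Since

$$2\lambda+k_+/2+3\delta=\gamma(f)+5\delta\le a,$$

the second part of (3.1) holds. □

We can now state the main result.

**Theorem 4.1.** *Let $\mathbf q\in\mathbb R^n_{++}$ and $\rho(F)<\infty$. Suppose that every row $F_i$ with $\rho(F_i)=\rho(F)$ is regular, and let $\gamma$ be the largest $\gamma(F_i)$ among these rows. Then*

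$$\Omega_D(F)=\rho(F)\Big(1-(\gamma+o(1))\frac{\log D}{D}\Big)\qquad(D\to\infty).$$

*Proof.* Let $f$ be one of these rows, and consider

$$\frac D{\log D}\Big(1-\frac{\Omega_D(f)}{\rho(f)}\Big).$$

Its upper limit is at most $\gamma(f)$, by Lemmas 4.3 and 3.1. Its lower limit is at least $\gamma(f)$, by Lemmas 4.2 and 3.2 if $\gamma(f)>0$, and by Theorem 3.1 if $\gamma(f)=0$. For the remaining rows, Theorem 3.1 gives $\Omega_D(F_i)>\rho(F)$ for large $D$. □

The next theorem shows that, for fixed $\mathbf q$, the regularity assumption holds for almost every tuple with $\rho(F)<\infty$.

**Theorem 4.2.** *Fix $f_0>0$ and $d\ge1$. For Lebesgue almost every choice of the other coefficients of $f$, either $\rho(f)=\infty$ or $f$ is regular.*

*Proof.* The exceptional sets below are semialgebraic, so Fubini's theorem applies. Fix a partition $(A,B,I_0)$ of $[n]$ with $A\ne\emptyset$. Call $\mathbf x$ a *critical zero* of this type if $f(\mathbf x)=0$, $\nabla_Bf(\mathbf x)=0$ and, for some $r>0$,

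$$x_i=r\ \ (i\in A),\qquad 0<x_i<r\ \ (i\in B),\qquad x_i=0\ \ (i\in I_0).$$

Every zero in $[0,\rho(f)]^n$ is a critical zero of some type.

First vary only the linear coefficients $\mathbf l$ of $f$. The equations express $(\sum_Al_i,\mathbf l_B)$ as a smooth function of $(r,\mathbf x_B)$. By Sard's theorem, for almost every $\mathbf l$, the Jacobian of $(f,\nabla_Bf)$ in $(r,\mathbf x_B)$ is nonsingular at all critical zeros. Its determinant is

$$\Big(\sum_{i\in A}\partial_if\Big)\det\nabla_B^2f.$$

The critical zeros are then isolated, and hence finite in number. They do not move when $\mathbf l$ varies with $(\sum_Al_i,\mathbf l_B)$ fixed. For almost every such $\mathbf l$, all $\partial_if$ with $i\in A\cup I_0$ are nonzero at them. Since $f\ge0$ on $[0,\rho(f)]^n$, condition (i) follows.

These critical zeros depend smoothly on $\mathbf l$, with $\nabla_{\mathbf l}r=-\mathbf x/\sum_A\partial_if$. Two distinct nonnegative vectors with the same norm are not proportional. So two critical zeros, of the same or different types, have equal $r$ only on a countable union of hypersurfaces. This gives uniqueness.

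If $d=1$, condition (i) forces $B=\emptyset$, and $Q$ is negative definite. If $d\ge2$, add $\varepsilon\sum_{i,j\in A}(x_i-x_j)^2$ to $f$. This preserves the critical zeros of the given type and the gradients at them, and it adds $\varepsilon r^2\sum_{i,j\in A}(\xi_i-\xi_j)^2$ to $Q$. On $\mathbf v^\perp$ this sum of squares has kernel $\mathbb R^B$, where $Q$ is nondegenerate. The determinant on $\mathbf v^\perp$ is therefore a nonzero polynomial in $\varepsilon$, and (ii) holds almost everywhere. □

**Remark 4.1.** *The optimal rate is achieved by one linear program per row: minimize $S(pf)$ over $p\in\mathcal M_D$, subject to $p_0=1$ and $(pf)_\alpha\ge0$ for $|\alpha|\le D$. This follows from the proof of Lemma 3.1. The program does not require $\mathbf x^*$.*

**Remark 4.2.** *When $\nu=k$, the constant $\mu+k/2$ is the exponent in the local limit theorem of Denisov and Wachtel [15, Theorem 6] for random walks in $\Gamma$. The idea of building discrete sub- and supersolutions from harmonic functions of a cone appears in Varopoulos [16]. Those results do not apply here, because the coefficients of $f$ have arbitrary signs and $Q$ may be indefinite. The change of variables in Step 3 is a form of the classical Appell transformation.*

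The following examples illustrate Theorem 4.1. In each, all rows of $F$ equal $f$, and the least norm of a nonzero solution is $1$.

**Example 4.1.** For $n=2$, Definition 2.3 allows only the values $0$, $\tfrac12$ and $\tfrac32$. All three occur. For the polynomial of Remark 3.1, $k=0$ and $Q(1,-1)=4b-1$. So $\gamma=0$ if $b<\tfrac14$, and $\gamma=\tfrac12$ if $b>\tfrac14$. In Example 3.1, $k=\nu=1$, so

$$\Omega_D(F)=1-\Big(\frac32+o(1)\Big)\frac{\log D}D.$$

**Example 4.2.** Let $n=3$, $|b|<1$ and

$$f=1-x_1+(x_2-\tfrac12)^2+2b(x_2-\tfrac12)(x_3-\tfrac12)+(x_3-\tfrac12)^2.$$

Here $k=\nu=2$, and $\Gamma$ is a wedge of angle $\arccos(-b)$. Hence

$$\gamma=1+\frac\pi{\arccos(-b)}.$$

Every real number greater than $2$ thus occurs for a quadratic PCP in three variables.

**Example 4.3.** Uniqueness of $\mathbf x^*$ cannot be dropped. Let

$$f=\big(1-x_1+(2x_2-1)^2\big)(2-x_1-x_2).$$

Its zeros in $[0,1]^2$ are $(1,\tfrac12)$ and $(1,1)$, and both satisfy (i) and (ii). Put $\varepsilon=\tfrac12D^{-1/3}$, $r=\sqrt{1-\varepsilon^2}$, $u=(1+\mathrm i\varepsilon)/2$, $\tau=2^{-1/(2\varepsilon)}$ and

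$$y_\alpha=r^{2\alpha_1}\operatorname{Re}(u^{\alpha_2})+\tau.$$

Since $f(r^2,u)=f(1,1)=0$, we have $\sum_\beta f_\beta y_{\alpha+\beta}=0$. Also $y_\alpha\ge0$, because $\operatorname{Re}(u^j)\ge0$ for $j\le1/\varepsilon$ and $|u|^j\le\tau$ for larger $j$.

For large $D$ we have $|u|\le r^2$ and $\tau\le r^{D+3}$. Hence, for $|\alpha|\le D+3$,

$$y_\alpha\le r^{2|\alpha|}+\tau\le(1+\tau)r^{|\alpha|}=r^{|\alpha|}y_0.$$

Lemma 3.2 gives $1-\Omega_D(F)\ge\tfrac18D^{-2/3}$ for large $D$.

## 5. Lower bound with arbitrary equivalent tensor tuples

The number $\rho(F)$ can be smaller than the least norm of a nonzero solution, because a zero of one row need not solve (1.1). We now allow every polynomial map with the same solution set and a positive constant vector.

Let $W$ be the Zariski closure of $\mathrm{SOL}(F)\setminus\{\mathbf 0\}$, that is, the smallest real algebraic set containing it. Put

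$$\rho_W=\min\{\|\mathbf x\|_\infty:\mathbf x\in W\cap\mathbb R^n_+\}.$$

**Theorem 5.1.** *Let $\mathbf q\in\mathbb R^n_{++}$. Consider all problems PCP$(\Theta',\mathbf q')$ of dimension $n$ and any order, with $\mathbf q'\in\mathbb R^n_{++}$ and solution set $\mathrm{SOL}(F)$. The supremum of $\omega_1(\Theta')$ over them is $\rho_W$. In particular, if $\mathrm{SOL}(F)$ is finite, it is the least norm of a nonzero solution.*

*Proof.* Let $G$ be the map of such a problem. The product $\prod_iG_i$ vanishes at every nonzero solution, and hence on $W$. So $\omega_1(\Theta')\le\rho(G)\le\rho_W$. Taking $G=F$ also shows that $\rho_W>0$.

Conversely, let $0<r<\rho_W$. Let $h\ge0$ be a polynomial with real zero set $W$, for instance the sum of the squares of defining equations of $W$. Put

$$G_i=F_i^3+L\big(h+x_i^2F_i^2(1+F_i^2)\big).$$

Since $h>0$ on $[0,r]^n$, we can choose $L\ge r^{-2}$ so that $G>\mathbf 0$ on this cube. We claim that $\mathrm{SOL}(G)=\mathrm{SOL}(F)$. Let $\mathbf x\ge\mathbf 0$.

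(a) If $\|\mathbf x\|_\infty\le r$, then $\mathbf x$ solves either problem exactly when $\mathbf x=\mathbf 0$.

(b) If $\mathbf x\in W$, then $x_iF_i(\mathbf x)=0$ for all $i$, since these polynomials vanish on $\mathrm{SOL}(F)$. So $G_i(\mathbf x)=F_i(\mathbf x)^3$, and $\mathbf x$ solves both problems or neither.

(c) If $\mathbf x\notin W$ and $x_i>r$ for some $i$, then $Lx_i^2(1+F_i^2)\ge|F_i|$. So $G_i(\mathbf x)\ge Lh(\mathbf x)>0$, and $\mathbf x$ solves neither problem.

This proves the claim. Since $\rho(G)>r$, Theorem 3.1 gives row multipliers for $G$ that make $\omega_1$ larger than $r$. □

**Remark 5.1.** *The construction also works with the explicit polynomial $h=\prod_jF_j^2+\sum_jx_j^2F_j^2$, with its zero set in place of $W$. This requires no knowledge of the solutions. It gives bounds above any number smaller than the least norm of a nonzero $\mathbf x\ge\mathbf 0$ with all $x_jF_j(\mathbf x)=0$.*

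**Example 5.1.** Consider the linear problem with

$$F_1=F_2=1-x_1-x_2,\qquad F_3=1-4x_1+x_3.$$

Its nonzero solutions are $(u,1-u,(4u-1)_+)^\top$ for $0\le u\le1$, and their least norm is $3/5$. The set $W$ consists of two lines in the plane $x_1+x_2=1$, and it contains $(\tfrac12,\tfrac12,0)^\top$. Thus $\rho_W=1/2$, and no reformulation in Theorem 5.1 raises $\omega_1$ above $1/2$.

## 6. Conclusion

We have determined how much the lower bound of [7] gains from rewriting a PCP with $\mathbf q\in\mathbb R^n_{++}$. Row multipliers with nonnegative coefficients raise it to $\rho(F)$ in the limit. For almost every tuple with finite $\rho(F)$, the optimal relative error at degree $D$ is $(\gamma+o(1))\log D/D$. General reformulations raise the supremum to $\rho_W$, which is the true least norm for finite solution sets but can be smaller even for linear problems. We have not determined the exact rate for nonregular rows, or whether multipliers with coefficients of both signs can improve the constant $\gamma$.

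## References

1. M. S. Gowda, Polynomial complementarity problems, *arXiv:1609.05267*, 2016.
2. Z. H. Huang, L. Q. Qi, Tensor complementarity problems, part III: applications, *J. Optim. Theory Appl.*, **183** (2019), 771–791.
3. L. Y. Ling, H. J. He, C. Ling, On error bounds of polynomial complementarity problems with structured tensors, *Optimization*, **67** (2018), 341–358.
4. X. L. Li, T. T. Shang, G. J. Tang, Lower bounds of the solution set of the polynomial complementarity problem, *Optim. Lett.*, **18** (2024), 497–511.
5. Y. Xu, G. Y. Ni, M. S. Zhang, Bounds of the solution set to the polynomial complementarity problem, *J. Optim. Theory Appl.*, **203** (2024), 146–164.
6. X. L. Li, G. J. Tang, The bounds of solutions to polynomial complementarity problems, *J. Optim. Theory Appl.*, **203** (2024), 2560–2591.
7. J. He, S. L. Wu, D. S. Luo, Q. Y. Zeng, Some bounds of solutions to the polynomial complementarity problem, *J. Ind. Manag. Optim.*, **22** (2026), 2683–2696.
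8. J. B. Kioustelidis, Bounds for positive roots of polynomials, *J. Comput. Appl. Math.*, **16** (1986), 241–244.
9. H. Hong, Bounds for absolute positiveness of multivariate polynomials, *J. Symbolic Comput.*, **25** (1998), 571–585.
10. Q. I. Rahman, G. Schmeisser, *Analytic Theory of Polynomials*, Oxford University Press, 2002.
11. A. Melman, Improved Cauchy radius for scalar and matrix polynomials, *Proc. Amer. Math. Soc.*, **146** (2018), 613–624.
12. K. Purbhoo, A Nullstellensatz for amoebas, *Duke Math. J.*, **141** (2008), 407–445.
13. G. Pólya, Über positive Darstellung von Polynomen, *Vierteljschr. Naturforsch. Ges. Zürich*, **73** (1928), 141–145.
14. V. Powers, B. Reznick, A new bound for Pólya's theorem with applications to polynomials positive on polyhedra, *J. Pure Appl. Algebra*, **164** (2001), 221–229.
15. D. Denisov, V. Wachtel, Random walks in cones, *Ann. Probab.*, **43** (2015), 992–1044.
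16. N. Th. Varopoulos, Potential theory in conical domains, *Math. Proc. Cambridge Philos. Soc.*, **125** (1999), 335–384.
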